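\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{ahk}{Representation Theorem}

\newcommand{\g}{\boldsymbol{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{On the Existence of Optimal Strategies in Decentralized Stochastic Control with Word-of-Mouth Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study agents who control a system with continuous states, observations and actions, and who share their data with delays. We call the system regular if its transitions are semi-uniform Feller, its costs are nonnegative and $\mathbb{K}$-inf-compact, and simultaneous observations have a joint density with respect to a product measure. We prove that every regular system has a deterministic strategy of minimum expected total cost on every word-of-mouth network, over a finite or infinite horizon. No convexity, partial nestedness or common information is needed. The result covers LQG control with $n$-step delayed sharing, nonsingular sensor noise and positive definite control weights. We also prove a converse. If observations and actions are shared with the same delays, then all regular systems have optimal strategies only if the delays are those of a word-of-mouth network. Finally, we extend the existence result to random and controlled links, and we obtain time-invariant optimal control laws for time-invariant, discounted, regular systems on strongly connected networks.
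\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} members of a team of vehicles or drones act on one physical system, but each learns what the others have seen only after some time. Dave and Malikopoulos \cite{DM} modeled this situation by \textit{word-of-mouth communication}. Every agent relays what she hears, so that data spread along the fastest paths of a network. They asked how optimal strategies can be described and computed. All variables in their model take finitely many values, and hence an optimal strategy always exists. The systems that motivate the model, however, have continuous states, sensors and inputs. For these systems, a more basic question comes first: is there an optimal strategy at all?

The answer can be negative. When agents see each other's actions, they may hide messages in ever smaller perturbations of those actions, and the infimum of the cost need not be attained \cite{Bismut,SA}. Existence is known for broad classes of teams that share no observations, but the argument breaks down when observations are shared \cite{GYBL}. To our knowledge, the question has been open even for general linear-quadratic-Gaussian (LQG) systems with two agents and a two-step delay.

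In this paper, we answer the question for every word-of-mouth network, under the assumptions used for a single decision maker and one density condition. We also identify the exact property of word of mouth that is responsible: no action reaches an agent before the observations on which it was based.

\subsection{Related Work}

There are three main approaches to existence in team problems.

The first relies on convexity. It applies to static quadratic teams \cite{Radner} and partially nested LQG teams \cite{HoChu}, including one-step delayed sharing \cite{SA}. The $n$-step delayed sharing pattern of Witsenhausen \cite{W71} is in general not partially nested for $n\geq 2$.

The second uses Witsenhausen's change of measure \cite{W88} to make the information of different decisions independent, and then takes a weak limit of each control law separately. Gupta, Y\"uksel, Ba\c{s}ar and Langbort \cite{GYBL} proved existence in this way for teams with no observation sharing, a class that contains Witsenhausen's counterexample \cite{W68}. They showed by an example that their topology is inadequate when observations are shared, and left that case open. The regularity conditions were later weakened in \cite{Saldi20,Yuksel20}. Classical information structures \cite{YS17} and countable observation spaces \cite{Gupta21} have also been treated.

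The third is the common information approach \cite{NMT11,NMT13}, on which the prescription approach of \cite{DM} builds. With continuous observations, the coordinator minimizes over a space of functions, so the existence question reappears at each stage. Results are available for static teams with common information \cite{Gupta20,Saldi23}, and for one-step delayed and periodic sharing \cite{MZY}. In a general network, many observations are known to some agents but not to all, and there may be no common information.

Our main tool comes from a different area. It is the representation of exchangeable arrays due to Aldous \cite{Aldous} and Hoover \cite{Hoover}. The idea of sampling a sequence of functions at random points and applying this representation to the limit is borrowed from the theory of graph and hypergraph limits \cite{DJ,Austin}. Exchangeability among \textit{agents} has been used for mean-field teams \cite{SSY}. Here we permute independent copies of the \textit{observations}, and the team needs no symmetry.

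\subsection{Contributions}

For the regular systems defined in Section II-C, the contributions of this paper are the following.

1) An optimal deterministic strategy exists whenever each agent who sees an action also sees the observations behind it (Theorem \ref{thm:exist}). This holds on every word-of-mouth network. The key step is a compactness theorem for control laws with overlapping arguments (Theorem \ref{thm:limit}).

2) Under every other fixed pattern of sharing observations and actions, some regular LQG system has no optimal strategy (Theorem \ref{thm:iff}). For finite-horizon LQG systems, and for a class of finite-horizon systems with bounded costs, the infimum under such a pattern is the minimum under its word-of-mouth closure (Theorem \ref{thm:closure}).

3) Existence persists when the links are random and depend on the state and the actions (Theorem \ref{thm:dynamic}). A time-invariant discounted system on a strongly connected network has optimal control laws that do not depend on time (Theorem \ref{thm:stationary}).

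\subsection{A Static System}

The following example shows the difficulty and the idea of the proof. Let $Y^1,Y^2,Y^3$ be independent and uniform on $[0,1]$. After one round of communication on a directed ring, three agents know $\{Y^3,Y^1\}$, $\{Y^1,Y^2\}$ and $\{Y^2,Y^3\}$, respectively. They have no common information. Let $b_n(y)\in\{-1,1\}$ encode the $n$-th binary digit of $y$, and consider the strategies
\begin{gather*}
U^1=b_n(Y^3)b_n(Y^1),\qquad U^2=b_n(Y^1)b_n(Y^2),\\
U^3=b_n(Y^2)b_n(Y^3).
\end{gather*}
As $n\to\infty$, each control law converges weakly to the toss of a fair coin. Three independent coins do not describe the limit, because $U^1U^2U^3=1$ for every $n$. Thus, taking limits agent by agent can change the cost.

The correct limit replaces each $b_n(Y^k)$ by a random sign $\omega^k$ that is independent of all observations. The signs can be drawn in advance, and some realization of them performs at least as well as the average. We will prove that this always happens. However the control laws oscillate, and however their arguments overlap, the oscillations converge along a subsequence to randomness that can be drawn before the system starts.

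\subsection{Organization}

Section II contains the model. Section III constructs limits of strategies. Section IV proves the existence theorem and its converse. Section V treats dynamic networks and time-invariant control laws, and Section VI discusses the limits of the results. The more technical proofs are in the appendices.

\section{Problem Formulation}

\subsection{Network Description}

Let $\mathcal{K}=\{1,\dots,K\}$ be the set of agents. A \textit{delay matrix} $d$ has entries $d^{[k,k]}=0$ and $d^{[j,k]}\in\{1,2,\dots\}\cup\{\infty\}$ for $j\neq k$.

A \textit{word-of-mouth network} is a directed graph on $\mathcal{K}$ with a positive integer delay on each link. Its delay $d^{[j,k]}$ is the least total delay of a path from $j$ to $k$, and is infinite if there is no path. Unlike \cite{DM}, we do not require strong connectivity. A delay matrix comes from a network if and only if
\begin{equation}
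d^{[i,k]}\leq d^{[i,j]}+d^{[j,k]},\qquad i,j,k\in\mathcal{K}. \label{eq:tri}
\end{equation}
Indeed, given \eqref{eq:tri}, we can use one link for each finite off-diagonal entry. The $n$-step delayed sharing pattern is the complete network with all delays equal to $n$.

\subsection{System Description}

The horizon $T$ is finite or infinite, and $t$ ranges over the integers with $0\leq t\leq T$. The state $X_t$, the observation $Y_t^k$ and the action $U_t^k$ take values in Polish spaces $\mathcal{X}$, $\mathcal{Y}^k$ and $\mathcal{U}^k$. We write $Y_t=Y_t^{1:K}$, $U_t=U_t^{1:K}$ and $\mathcal{U}=\prod_k\mathcal{U}^k$. The pair $(X_0,Y_0)$ has law $P_0$. For $t\geq1$, given the entire past,
\begin{equation}
(X_t,Y_t)\sim P_t(\,\cdot\mid X_{t-1},U_{t-1}),
\end{equation}
where $P_t$ is a Borel stochastic kernel. The cost at time $t$ is $c_t(X_t,U_t)\in[0,\infty]$. A discount factor can be included in $c_t$.

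\subsection{Assumptions}

\begin{assumption}[Semi-uniform Feller transitions]\label{as:feller}
For every $t\geq1$ and every bounded continuous $\varphi:\mathcal{X}\to\mathbb{R}$, the signed measure
$B\mapsto\int\varphi(x')P_t(dx'\times B\mid x,u)$
is continuous in $(x,u)$ in total variation.
\end{assumption}

\begin{assumption}[$\mathbb{K}$-inf-compact costs]\label{as:cost}
For every $t$, every compact $C\subseteq\mathcal{X}$ and every $a<\infty$, the set $\{(x,u)\in C\times\mathcal{U}:c_t(x,u)\leq a\}$ is compact.
\end{assumption}

These are the conditions used in \cite{FKZ} for a single decision maker with partial observations. Assumption \ref{as:cost} holds if $c_t$ is lower semicontinuous and $\mathcal{U}$ is compact.

\begin{assumption}[Joint density]\label{as:density}
There are probability measures $\nu_t^k$ on $\mathcal{Y}^k$ such that the law of $Y_t$ under $P_t(\cdot\mid x,u)$, for every $(x,u)$, is absolutely continuous with respect to $\nu_t:=\bigotimes_k\nu_t^k$. The same holds for $Y_0$ under $P_0$.
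\end{assumption}

This is a dynamic form of the condition of Milgrom and Weber \cite{MW}. It concerns only the fresh observations, before they are shared. The memories of the agents may overlap in any way.

\begin{definition}
A system is \textit{regular} if it satisfies Assumptions \ref{as:feller}--\ref{as:density}.
\end{definition}

\begin{definition}
A \textit{nondegenerate LQG system} is given by
\[
X_{t+1}=\mathsf{A}_tX_t+\mathsf{B}_tU_t+W_t,\qquad Y_t=\mathsf{C}_tX_t+V_t.
\]
Here $X_0$ and all $W_t$, $V_t$ are independent Gaussian vectors, each $V_t$ has a nonsingular covariance, and each $c_t$ is a nonnegative quadratic form in $(x,u)$ whose $u$-block is positive definite.
\end{definition}

\begin{lemma}\label{lem:examples}
Every nondegenerate LQG system is regular. Assumptions \ref{as:feller} and \ref{as:density} also hold in the following cases, where the primitive random variables are independent and all maps are Borel.
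\begin{enumerate}
\item $X_{t+1}=f_t(X_t,U_t,W_t)$ and $Y_t^k=h_t^k(X_t,V_t^k)$, where $f_t$ is continuous in $(x,u)$ and the law of $h_t^k(x,V_t^k)$ is continuous in $x$ in total variation.
\item $X_{t+1}=f_t(X_t,U_t)+W_t$ in Euclidean space, with $X_t=X_t^{1:K}$ and $Y_t^k=X_t^k$, where $f_t$ is continuous and $X_0$ and each $W_t$ have densities.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Information Structure of the System}

For an index $p=(k,t)$, write $Y_p=Y_t^k$ and $U_p=U_t^k$. For a set $O$ of indices, write $Y_O=(Y_e)_{e\in O}$, and similarly for actions.

\begin{definition}
A \textit{sharing pattern} assigns to every $p=(k,t)$ two sets $O_p\subseteq\{(j,s):s\leq t\}$ and $D_p\subseteq\{(j,s):s<t\}$. The \textit{memory} of agent $k$ at time $t$ is $M_p=(Y_{O_p},U_{D_p})$.
\end{definition}

A \textit{strategy} $\g$ is a family of Borel control laws $U_p=g_p(M_p)$. We study the following problem.
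\begin{equation}
\textbf{Problem 1:}\quad \inf_{\g}\J(\g),\qquad
\J(\g)=\E^{\g}\sum_{t}c_t(X_t,U_t).
\end{equation}
A strategy is \textit{optimal} if it attains the infimum.

\begin{definition}
A sharing pattern is \textit{closed} if $q\in D_p$ implies $O_q\subseteq O_p$.
\end{definition}

Closedness does not imply partial nestedness. It allows an action to affect, through the state, the observations of agents who know nothing about the data behind it.

The \textit{delay pattern} of a delay matrix $d$ is
\begin{equation}\label{eq:pattern}
\begin{aligned}
O_{(k,t)}&=\{(j,s):s+d^{[j,k]}\leq t\},\\
D_{(k,t)}&=\{(j,s)\in O_{(k,t)}:s<t\}.
\end{aligned}
\end{equation}
If \eqref{eq:tri} holds, this pattern is closed. Indeed, $(i,r)\in O_{(j,s)}$ and $(j,s)\in D_{(k,t)}$ give $r+d^{[i,k]}\leq r+d^{[i,j]}+d^{[j,k]}\leq t$.

\begin{remark}
In \cite{DM}, each action is transmitted one step later than in \eqref{eq:pattern}. This only shrinks the sets $D_p$, so that pattern is closed too.
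\end{remark}

\section{The Sampling Approach}

In this section, we first place all strategies on one probability space where the observations are independent. We then take limits of strategies on that space.

\subsection{Construction of the Information State}

A strategy is \textit{reduced} if $U_p=g_p(Y_{O_p})$ for every $p$.

\begin{lemma}\label{lem:reduced}
Under a closed pattern, every strategy generates the same actions as some reduced strategy.
\end{lemma}
\begin{proof}
We use induction on the time of $p$. For $q\in D_p$, the action $U_q$ is a Borel function of $Y_{O_q}$, and hence of $Y_{O_p}$. We substitute these functions into $g_p$.
\end{proof}

More generally, we call $\g$ \textit{causal} if each $U_t$ is a Borel function of $Y_{0:t}$. We now apply the change of measure of \cite{W88} to causal strategies.

Let $\mathcal{M}$ be the Polish space of finite measures on $\mathcal{X}$ with the weak topology. By Assumption \ref{as:density} and the jointly measurable versions of the Radon--Nikodym and disintegration theorems, there are finite Borel kernels $\kappa_t$ with
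\[
P_t(dx',dy\mid x,u)=\kappa_t(dx'\mid x,u,y)\,\nu_t(dy),
\]
and $P_0(dx,dy)=\kappa_0(dx\mid y)\nu_0(dy)$. For $\rho\in\mathcal{M}$, let
\[
\Phi_t(\rho,u,y):=\int\kappa_t(\,\cdot\mid x,u,y)\,\rho(dx).
\]
The total mass of this measure has $\nu_t$-mean $\rho(\mathcal{X})$, so it is finite for almost every $y$. Where it is infinite, we set $\Phi_t=0$. Then $\Phi_t$ is a Borel map into $\mathcal{M}$.

\begin{definition}
Given sequences of observations and actions, the \textit{information state} is
\begin{equation}\label{eq:rho}
\rho_0=\kappa_0(\,\cdot\mid Y_0),\qquad \rho_{t}=\Phi_{t}(\rho_{t-1},U_{t-1},Y_{t}).
\end{equation}
\end{definition}

This unnormalized filter is a device of the proof, and no agent needs to know it. Let $\nu:=\bigotimes_{t}\nu_t$, and let $\E_\nu$ denote expectation when $Y=(Y_p)_p$ has law $\nu$. Put $\tilde c_t(\rho,u):=\int c_t(x,u)\rho(dx)$.

\begin{lemma}\label{lem:static}
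For every causal $\g$ and every Borel $\varphi\geq0$,
\begin{equation}\label{eq:static}
\E^{\g}\varphi(X_t,Y_{0:t})=\E_\nu\int\varphi(x,Y_{0:t})\rho_t(dx).
\end{equation}
In particular, $\J(\g)=\sum_t\E_\nu\,\tilde c_t(\rho_t,U_t)$.
\end{lemma}
\begin{proof}
For $t=0$, this is the definition of $\kappa_0$. To pass from $t$ to $t+1$, apply \eqref{eq:static} to the function
\[
(x,y_{0:t})\mapsto\iint\varphi(x',y_{0:t},y)\,\kappa_{t+1}(dx'|x,u_t,y)\,\nu_{t+1}(dy),
\]
where $u_t$ is determined by $y_{0:t}$, and use Tonelli's theorem.
\end{proof}

\subsection{Limits of Control Laws}

Consider an array $(Z_{\boldsymbol{i}})$ indexed by all tuples $\boldsymbol{i}=(i_1,\dots,i_m)$ of distinct positive integers, for all $m\geq1$. It is \textit{exchangeable} if its law does not change when one finite permutation of the integers is applied to all indices. We use the following result of Aldous and Hoover, in the form given in \cite[Theorem 7.22]{Kallenberg}.

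\begin{ahk}
Let $(Z_{\boldsymbol{i}})$ be an exchangeable array with values in a standard Borel space. Let $\xi_J$ be independent uniform variables on $[0,1]$, indexed by the finite sets $J$ of positive integers, including $\emptyset$. There are Borel functions $F_m$ such that the whole array has the same law as
\[
Z_{\boldsymbol{i}}=F_m\big((\xi_{\{i_l:\,l\in I\}})_{I\subseteq\{1,\dots,m\}}\big).
\]
\end{ahk}

We write $\Rightarrow$ for convergence in distribution. Countable products carry the product topology.

\begin{theorem}\label{thm:limit}
Let $Y=(Y_e)$ be a countable family of independent random variables with values in Polish spaces. For each $p$ in a countable set, let $O_p$ be a finite set of indices $e$, and let $g_p^1,g_p^2,\dots$ be Borel functions of $Y_{O_p}$ with values in a compact metric space $\bar{\mathcal{U}}_p$. Then there are a random variable $\omega$ independent of $Y$ and Borel functions $G_p$ such that, along a subsequence,
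\[
\big(Y,(g_p^n(Y_{O_p}))_p\big)\Rightarrow\big(Y,(G_p(\omega,Y_{O_p}))_p\big).
\]
\end{theorem}

\begin{proof}
We label the indices $e$ by positive integers. By adding a constant variable to every $O_p$, we may assume that these sets are nonempty.

\textit{Step 1 (Sampling).} Let $Y^{(1)},Y^{(2)},\dots$ be independent copies of the whole family $Y$. For $O_p=\{e_1<\dots<e_m\}$ and an $m$-tuple $\boldsymbol{i}$, let
\[
Z^{n,p}_{\boldsymbol{i}}:=g^n_p\big(Y^{(i_1)}_{e_1},\dots,Y^{(i_m)}_{e_m}\big).
\]
Form the array whose entry at an $m$-tuple $\boldsymbol{i}$ consists of $Z^{n,p}_{\boldsymbol{i}}$ for all $p$ with $|O_p|=m$, together with $Y^{(i_1)}$ if $m=1$. This array is exchangeable.

Each of its countably many coordinates either has compact range or has a law independent of $n$. Hence the arrays are tight, and a subsequence converges in distribution. Denote the limit by $(Y^{(i)},Z^p_{\boldsymbol{i}})$. It is exchangeable, and its $Y^{(i)}$ are still independent copies of $Y$.

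\textit{Step 2 (The diagonal).} In the limit array, let
\[
Y^*_e:=Y^{(e)}_e,\qquad U^*_p:=Z^p_{(e_1,\dots,e_m)}.
\]
Since the $Y_e$ are independent, the same coordinates of the $n$-th array have the law of $(Y,(g^n_p(Y_{O_p}))_p)$. Thus this sequence converges in distribution to $(Y^*,U^*)$.

\textit{Step 3 (Representation).} By the representation theorem, we may assume that there are Borel functions $H$ and $F_p$ with
\begin{equation}\label{eq:rep}
Y^{(i)}=H(\xi_\emptyset,\xi_{\{i\}}),\qquad U^*_p=F_p\big((\xi_J)_{J\subseteq O_p}\big).
\end{equation}
Given $\xi_\emptyset$, the $Y^{(i)}$ are independent and identically distributed, so their empirical measure converges almost surely to their conditional law. By Step 1, it also converges almost surely to the law of $Y$. The two laws therefore coincide, and each $Y^{(i)}$ is independent of $\xi_\emptyset$. In particular, $Y^*_e$ is independent of $\xi_\emptyset$.

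\textit{Step 4 (Drawing the randomness first).} Take $Y$, the $\xi_J$ and further uniform variables $\eta_e$ to be mutually independent. Sampling from the conditional law of $\xi_{\{e\}}$ given $(\xi_\emptyset,Y^*_e)$ yields a Borel function $R_e$ such that
\[
\xi'_{e}:=R_e(\xi_\emptyset,Y_e,\eta_e)
\]
makes $(\xi_\emptyset,Y_e,\xi'_e)$ equal in law to $(\xi_\emptyset,Y^*_e,\xi_{\{e\}})$. This uses the independence found in Step 3.

Given $\xi_\emptyset$, the pairs $(Y_e,\xi'_e)$ are independent of each other and of $(\xi_J)_{|J|\geq2}$. The same holds for the pairs $(Y^*_e,\xi_{\{e\}})$. We can therefore replace all of the latter pairs by the former without changing the joint law. Let
\[
\omega:=\big(\xi_\emptyset,(\eta_e)_e,(\xi_J)_{|J|\geq2}\big),
\]
which is independent of $Y$. After the replacement, the expression for $U_p^*$ in \eqref{eq:rep} involves $\xi'_e$ only for $e\in O_p$. It is thus a Borel function $G_p(\omega,Y_{O_p})$.
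\end{proof}

\section{Results}

\subsection{Properties of the Information States}

Theorem \ref{thm:limit} needs compact action spaces. We embed each $\mathcal{U}^k$ homeomorphically as a Borel subset of a compact metric space $\bar{\mathcal{U}}^k$, and put $\bar{\mathcal{U}}=\prod_k\bar{\mathcal{U}}^k$. Let $r$ be the Borel map that fixes the points of $\mathcal{U}^k$ and sends the other points of $\bar{\mathcal{U}}^k$ to a default action in $\mathcal{U}^k$. It acts on vectors coordinate by coordinate.

The first property is that the update of the information state is continuous in probability.

\begin{lemma}\label{lem:update}
Let $\rho^n\to\rho$ in $\mathcal{M}$, and let $u^n\in\mathcal{U}$ converge to $u\in\bar{\mathcal{U}}$. If $u\in\mathcal{U}$ or $\rho=0$, then $\Phi_t(\rho^n,u^n,\cdot)\to\Phi_t(\rho,r(u),\cdot)$ in $\nu_t$-probability.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

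The second property is that the cost cannot increase in the limit.

\begin{lemma}\label{lem:lsc}
Let $\g^n$ be causal strategies with $\sup_n\J(\g^n)<\infty$. Let $U^n$ and $\rho^n$ be their actions and information states when $Y\sim\nu$. Suppose that $(Y,U^n)\Rightarrow(Y,\bar U)$, with the actions viewed in $\bar{\mathcal{U}}$. Define $\rho$ by \eqref{eq:rho} from $Y$ and $U:=r(\bar U)$. Then, for every $t$,
\begin{gather}
(Y,U^n,\rho^n_t)\Rightarrow(Y,\bar U,\rho_t),\label{eq:conv}\\
\E\,\tilde c_t(\rho_t,U_t)\leq\liminf_n\E_\nu\,\tilde c_t(\rho^n_t,U^n_t).\label{eq:lsc}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Existence Results}

\begin{theorem}\label{thm:exist}
Every regular system has an optimal strategy under every closed sharing pattern, for a finite or infinite horizon. In particular, it has one on every word-of-mouth network.
\end{theorem}
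\begin{proof}
Let $\J^*$ be the infimum in Problem 1. If $\J^*=\infty$, every strategy is optimal. Otherwise, Lemma \ref{lem:reduced} gives reduced strategies $\g^n$ with finite costs converging to $\J^*$.

Under $\nu$, the observations are independent. By Theorem \ref{thm:limit}, along a subsequence, $(Y,U^n)\Rightarrow(Y,\bar U)$ with $\bar U_p=G_p(\omega,Y_{O_p})$ and $\omega$ independent of $Y$. For each value of $\omega$, the control laws
\[
g^\omega_p:=r\circ G_p(\omega,\cdot)
\]
form a deterministic reduced strategy $\g^\omega$. Lemma \ref{lem:static} and Tonelli's theorem, followed by \eqref{eq:lsc} and Fatou's lemma, give
\[
\E\,\J(\g^\omega)=\sum_t\E\,\tilde c_t(\rho_t,U_t)\leq\liminf_n\J(\g^n)=\J^*.
\]
Since $\J(\g^\omega)\geq\J^*$ for every $\omega$, the strategy $\g^\omega$ is optimal for almost every $\omega$.
\end{proof}

Lemma \ref{lem:examples} now gives the following result.

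\begin{corollary}
Every nondegenerate LQG system has an optimal strategy, among all Borel strategies, under $n$-step delayed sharing. This holds for every $n\geq 1$, every number of agents and every horizon.
\end{corollary}

\subsection{Necessity of Word-of-Mouth Communication}

Next, we show that Theorem \ref{thm:exist} extends to no other sharing pattern. The mechanism in this subsection, signaling by small changes of an action, is that of \cite{Bismut,SA}.

\begin{theorem}\label{thm:iff}
For a sharing pattern, the following are equivalent.
\begin{enumerate}
\item The pattern is closed.
\item Every regular system has an optimal strategy.
\item Every nondegenerate LQG system has an optimal strategy.
\end{enumerate}
The delay pattern \eqref{eq:pattern} of a matrix $d$ has these properties for all horizons if and only if $d$ is the delay matrix of a word-of-mouth network.
\end{theorem}
\begin{proof}
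Theorem \ref{thm:exist} and Lemma \ref{lem:examples} show that 1) implies 2) and that 2) implies 3).

Suppose that the pattern is not closed. Choose $q\in D_p$ and $e\in O_q\setminus O_p$. Let the state be a standard normal variable $X$ that is constant in time. With independent standard normal noises, let $Y_e=X+V_e$, and let every other observation be pure noise. Let the actions be real, with total cost
\[
(U_p-X)^2+\sum_{p'\neq p}U_{p'}^2.
\]
This is a nondegenerate LQG system. The variance of $X$ given all observations is $1/2$, so every strategy costs at least $1/2$. Take $U_q=\varepsilon Y_e$ and $U_p=U_q/(2\varepsilon)$, and set the other actions to zero. The cost is $1/2+2\varepsilon^2$, so the infimum is $1/2$.

A strategy of cost $1/2$ must have $U_{p'}=0$ almost surely for all $p'\neq p$. Then $U_p$ is almost surely a function of $Y_{O_p}$, which is independent of $X$. The cost is at least $1$, a contradiction. Hence 3) implies 1).

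We have seen that \eqref{eq:tri} makes \eqref{eq:pattern} closed. Conversely, suppose that $d^{[i,k]}>d^{[i,j]}+d^{[j,k]}=:t$. Then $j\neq k$. For any horizon $T\geq t$, take $p=(k,t)$ and $q=(j,d^{[i,j]})$. We have $q\in D_p$ and $(i,0)\in O_q\setminus O_p$, so the pattern is not closed.
\end{proof}

When a pattern is not closed, word of mouth also determines the infimum.

\begin{definition}
The \textit{closure} of a pattern keeps the sets $D_p$ and replaces $O_p$ by
$\bar O_p:=O_p\cup\bigcup_{q\in D_p}\bar O_q$, defined recursively in time.
\end{definition}

The closure is a closed pattern.

\begin{theorem}\label{thm:closure}
Let $T<\infty$. Consider either a nondegenerate LQG system, or a regular system with bounded continuous costs whose action spaces have no isolated points. The infimum of the cost under any sharing pattern equals the minimum under its closure. For the delay pattern of a matrix $d$, this is the optimal cost on the word-of-mouth network whose links have the finite off-diagonal entries of $d$ as delays.
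\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\subsection{Illustrative Example}

Consider the three-agent network of \cite{DM}. Agent 1 is linked to agents 2 and 3 in both directions with unit delays, so that $d^{[2,3]}=d^{[3,2]}=2$. Let the agents control a nondegenerate LQG system over a finite horizon $T\geq2$, with the pattern \eqref{eq:pattern}. By Theorem \ref{thm:exist}, an optimal strategy exists, however the dynamics are coupled.

Now let agent 1 transmit only her own observations and actions, so that $d^{[2,3]}=d^{[3,2]}=\infty$. By Theorem \ref{thm:closure}, the infimum does not change, since she can encode what she hears in her actions. By the proof of Theorem \ref{thm:iff}, there are systems for which this infimum is no longer attained.

\section{Dynamic Networks and Structural Results}

\subsection{Random and Controlled Links}

The links between moving agents depend on their positions, and an agent may pay to activate a link. To model this, suppose that the system generates a set $E_t\subseteq\mathcal{K}\times\mathcal{K}$ of active links together with $(X_t,Y_t)$. The memories are $M_0^k=Y_0^k$ and
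\begin{equation}\label{eq:dyn}
M^k_t=\Big(Y^k_t,\big(j,M^j_{t-1},U^j_{t-1}\big)_{j=k\text{ or }(j,k)\in E_t}\Big).
\end{equation}
We regard $E_t$ as the observation of an additional agent with a single action, and call the result the \textit{enlarged system}.

\begin{theorem}\label{thm:dynamic}
If the enlarged system is regular, then there is an optimal strategy for the memories \eqref{eq:dyn}.
\end{theorem}
\begin{proof}
Erase from $M^k_t$ the values of all observations and actions, and call what remains its \textit{shape} $N^k_t$. The shape is a function of $E_{0:t}$ with finitely many values. Each value $N$ determines the set $O_{(k,t,N)}$ of observations that occur in the memory.

Every action in \eqref{eq:dyn} arrives with the memory from which it was computed. As in Lemma \ref{lem:reduced}, a strategy is therefore equivalent to a family of Borel functions $g_{(k,t,N)}$ of $Y_{O_{(k,t,N)}}$, from which agent $k$ uses the one with $N=N^k_t$. Every such family is a strategy.

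Apply Theorem \ref{thm:limit} to a minimizing sequence, with $p=(k,t,N)$ and with the $E_t$ included among the observations. Since the $E_t$ are discrete, selecting the coordinate $N=N^k_t$ is a continuous operation. Thus the observations and the actions actually used converge jointly in distribution. Lemmas \ref{lem:static} and \ref{lem:lsc} hold for all causal strategies, so the proof of Theorem \ref{thm:exist} applies unchanged.
\end{proof}

For example, start from a regular system and draw $E_t$, using independent noise, with probabilities that are continuous functions of $X_t$, or of $(X_{t-1},U_{t-1})$. The enlarged system is regular. In the first case the probabilities are absorbed into $\varphi$ in Assumption \ref{as:feller}, and in the second they are continuous factors. Assumption \ref{as:density} holds with the uniform measure for $E_t$. The second case includes event-triggered relaying, where a binary component of an action switches a link on.

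\subsection{Comparison with the Common Information Approach}

The common information approach \cite{NMT11,NMT13} yields an optimal strategy only if the infimum in its dynamic program is attained. Theorem \ref{thm:exist} supplies this step, with no restriction on the prescriptions.

Consider a strongly connected network with $K\geq2$, and let $\tau_j:=\max_kd^{[j,k]}$. For $s<0$, set $Y^j_s$ equal to a fixed point $y^j_\circ$. Define
\begin{gather*}
A_t=(Y^j_{0:t-\tau_j})_{j\in\mathcal{K}},\qquad L_t=(Y^j_{t-\tau_j+1:t})_{j\in\mathcal{K}},\\
L^k_t=(Y^j_{t-\tau_j+1:t-d^{[j,k]}})_{j\in\mathcal{K}}.
\end{gather*}
Thus $A_t$ holds the observations known to all agents, $L_t$ holds those still in transit, and $L^k_t$ is the part of $L_t$ known to agent $k$. Let $\Pi_t$ be the conditional law of $(X_t,L_t)$ given $A_t$.

\begin{theorem}\label{thm:stationary}
Consider a regular system on such a network. Suppose that $T=\infty$, that $P_t=P$ for all $t\geq1$, and that $c_t=\beta^tc$ with $0<\beta<1$. Then there are Borel functions $g^1,\dots,g^K$, independent of time, such that
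\begin{equation}
U^k_t=g^k(\Pi_t,L^k_t)
\end{equation}
is an optimal strategy.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

This is the counterpart, in continuous spaces, of the structural result for agent $K$ in \cite{DM}. We neither use nor extend the finer results stated there for the other agents.

\section{Discussion and Concluding Remarks}

We have shown that a sharing pattern admits optimal strategies for all regular systems exactly when no action arrives ahead of the observations behind it. Among the delay patterns \eqref{eq:pattern}, these are exactly the word-of-mouth networks.

\subsection{The Role of the Density Assumption}

Assumption \ref{as:density} cannot be dropped, even for a static team with binary actions. The following example uses the link between measurable strategies and ergodic theory that is known from Bayesian games \cite{Simon}.

Let $\theta$ be uniform on $\mathbb{R}/\mathbb{Z}$, let $b$ be an independent fair bit, and let $\alpha$ be irrational. The state is $(\theta,b)$, and two agents observe $\theta$ and $\theta+b\alpha$. They pay $1$ unless $U^1+U^2=b$ modulo $2$. Suppose that both report which half of the circle contains $n$ times their observation. The cost tends to zero along any sequence with $n\alpha\to1/2$ modulo $1$.

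Zero cost would require $g^1=g^2$ and $g^1(\theta+\alpha)=1-g^1(\theta)$ almost everywhere. Then $g^1$ would be invariant under the ergodic rotation by $2\alpha$, and hence constant almost everywhere, which is impossible.

\subsection{Future Research Directions}

Our proof is not constructive, and it says nothing about uniqueness or continuity of the optimal control laws. Two further questions remain open. The first is whether Theorem \ref{thm:stationary} has an analogue for the long-run average cost. The second is to determine which LQG systems with singular noise have optimal strategies.

\section*{Appendix A\\Proof of Lemma \ref{lem:examples}}

In the LQG case and in case 1), let $Q_t(\cdot\mid x)$ be the law of $Y_t$ given $X_t=x$. It is continuous in $x$ in total variation. Write the dynamics as $f_t(x,u,W_t)$. The signed measure in Assumption \ref{as:feller} at time $t+1$ is
\[
\E\big[\varphi(f_t(x,u,W_t))\,Q_{t+1}(\,\cdot\mid f_t(x,u,W_t))\big],
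\]
which is continuous in total variation by dominated convergence.

In the LQG case, Assumption \ref{as:density} holds with standard Gaussian measures. Assumption \ref{as:cost} holds because $c_t$ is continuous and
\begin{equation}\label{eq:coercive}
c_t(x,u)\geq a_t|u|^2-b_t|x|^2
\end{equation}
for some $a_t,b_t>0$.

In case 1), $Q_t$ is the product of its marginals $Q^k_t$. Take a dense sequence $(x_i)_{i\geq1}$ and let $\nu^k_t=\sum_i2^{-i}Q^k_t(\cdot\mid x_i)$. By continuity, a $\nu^k_t$-null set is null for every $Q^k_t(\cdot\mid x)$. This gives Assumption \ref{as:density}.

In case 2), let $w_t$ be the density of $W_t$. The signed measure has Lebesgue density $\varphi(y)w_t(y-f_t(x,u))$. Assumption \ref{as:feller} follows from the continuity of translations in $L^1$, and Assumption \ref{as:density} holds with Gaussian measures. \hfill$\square$

\section*{Appendix B\\Proof of Lemma \ref{lem:update}}

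If $\rho=0$, the mass of $\Phi_t(\rho^n,u^n,\cdot)$ has mean $\rho^n(\mathcal{X})\to0$, and the claim follows.

Now let $\rho\neq0$ and $u\in\mathcal{U}$. For a bounded continuous $\varphi$, let
\[
k_\varphi(x,u):=\int\varphi(x')\kappa_t(dx'\mid x,u,\cdot)\in L^1(\nu_t).
\]
This is the density of the signed measure in Assumption \ref{as:feller}. Hence $k_\varphi$ is a bounded continuous map into $L^1(\nu_t)$. By Skorokhod's theorem, there are random variables $\chi^n\to\chi$ almost surely whose laws are the normalizations of $\rho^n$ and $\rho$. By dominated convergence,
\[
\E\,\|k_\varphi(\chi^n,u^n)-k_\varphi(\chi,u)\|_{1}\to0.
\]
Since also $\rho^n(\mathcal{X})\to\rho(\mathcal{X})$, the integral of $\varphi$ against $\Phi_t(\rho^n,u^n,\cdot)$ converges in $L^1(\nu_t)$ to its integral against $\Phi_t(\rho,u,\cdot)$. The topology of $\mathcal{M}$ is induced by countably many such $\varphi$, which completes the proof. \hfill$\square$

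\section*{Appendix C\\Proof of Lemma \ref{lem:lsc}}

We use the following fact about random variables in Polish spaces. If $(A_n,B_n)\Rightarrow(A,B)$ and $(A_n,C_n)\Rightarrow(A,\phi(A))$ for a Borel map $\phi$, then
\begin{equation}\label{eq:graph}
(A_n,B_n,C_n)\Rightarrow(A,B,\phi(A)).
\end{equation}
Indeed, the triples are tight, and in every limit point the third coordinate is almost surely $\phi$ of the first. We now use induction on $t$.

\textit{Step 1.} For $t=0$, the information state is the same Borel function of $Y_0$ for every $n$. Thus \eqref{eq:graph} gives \eqref{eq:conv}.

\textit{Step 2.} Assume \eqref{eq:conv} at time $t$. Extend $c_t$ to $\mathcal{X}\times\bar{\mathcal{U}}$ by the value $+\infty$. The extension is lower semicontinuous. To see this, let $(x^n,u^n)\to(x,u)$ with $c_t(x^n,u^n)\leq a<\infty$. Assumption \ref{as:cost}, with $C=\{x,x^1,x^2,\dots\}$, shows that $u\in\mathcal{U}$ and $c_t(x,u)\leq a$.

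It follows that $\tilde c_t(\rho,u)=\int c_t\,d(\rho\otimes\delta_u)$ is lower semicontinuous on $\mathcal{M}\times\bar{\mathcal{U}}$. By the portmanteau theorem and Lemma \ref{lem:static},
\[
\E\,\tilde c_t(\rho_t,\bar U_t)\leq\liminf_n\E_\nu\,\tilde c_t(\rho^n_t,U^n_t)<\infty.
\]
The integrand on the left is infinite if $\rho_t\neq0$ and $\bar U_t\notin\mathcal{U}$. Hence
\begin{equation}\label{eq:either}
\rho_t=0\quad\text{or}\quad\bar U_t\in\mathcal{U},\qquad\text{almost surely}.
\end{equation}
In both cases $\tilde c_t(\rho_t,\bar U_t)=\tilde c_t(\rho_t,U_t)$. This proves \eqref{eq:lsc} at time $t$.

\textit{Step 3.} Let
\[
A_n=(\rho^n_t,U^n_t,Y_{t+1}),\quad B_n=(Y,U^n),\quad C_n=\rho^n_{t+1},
\]
and let $\phi(\rho,u,y)=\Phi_{t+1}(\rho,r(u),y)$. By \eqref{eq:conv}, $(A_n,B_n)\Rightarrow(A,B)$, where $A=(\rho_t,\bar U_t,Y_{t+1})$ and $B=(Y,\bar U)$.

Since $\g^n$ is causal, $Y_{t+1}$ is independent of $(\rho^n_t,U^n_t)$ under $\nu$. By Skorokhod's theorem, we can therefore realize the $A_n$ on one space so that their first two coordinates converge almost surely and their third coordinate is a single independent variable with law $\nu_{t+1}$. On that space, \eqref{eq:either} and Lemma \ref{lem:update} give $\phi(A_n)\to\phi(A)$ in probability. As $C_n=\phi(A_n)$, we obtain $(A_n,C_n)\Rightarrow(A,\phi(A))$. Now \eqref{eq:graph} gives \eqref{eq:conv} at time $t+1$. \hfill$\square$

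\section*{Appendix D\\Proof of Theorem \ref{thm:closure}}

The closure gives every agent at least as much information, so its minimum is at most the original infimum. For the reverse inequality, let $\g$ be an optimal reduced strategy for the closure. Its cost is finite.

\textit{Step 1 (Truncation in the LQG case).} By \eqref{eq:coercive} and induction on $t$, all states and actions under $\g$ are square integrable. Modify $\g$ by replacing each action of norm greater than $N$ by zero, and run both strategies with the same noises. The trajectories agree outside the event $B_N$ that some action under $\g$ has norm greater than $N$. On $B_N$, the modified total cost is at most a constant times
\[
N^2+|X_0|^2+\textstyle\sum_{t<T}|W_t|^2.
\]
Square integrability gives $N^2\mathbb{P}(B_N)\to0$, so the modified cost is at most $\J(\g)+o(1)$. In the LQG case, it therefore suffices to approximate a reduced strategy $\g$ with bounded actions.

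\textit{Step 2 (Encoding).} On each $\mathcal{Y}^k$, choose an increasing sequence of finite partitions that generates the Borel sets. Call the cell of the $n$-th partition that contains an observation its \textit{label}. There are functions $g^n_p$ of the labels of $Y_{\bar O_p}$, with values in the range of $g_p$, that converge to $g_p$ in $\nu$-probability. The action spaces have no isolated points. By moving each value at most $1/n$, we can thus make $g^n_p$ injective on the finite set of label vectors.

The strategy $\g^n$ can be implemented under the original pattern. By induction on time, each action $U_q$ with $q\in D_p$ reveals the labels of $Y_{\bar O_q}$. Together with $Y_{O_p}$, these give all labels of $Y_{\bar O_p}$.

\textit{Step 3 (Convergence).} The costs $\J(\g^n)$ are bounded, so Lemma \ref{lem:lsc} applies with $\bar U=\g(Y)$. By \eqref{eq:static}, \eqref{eq:conv} and the portmanteau theorem,
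\[
\liminf_n\E^{\g^n}\varphi(X_t,U_t)\geq\E^{\g}\varphi(X_t,U_t)
\]
for every bounded continuous $\varphi\geq0$. Applying this also to $\sup\varphi-\varphi$ shows that the laws of $(X_t,U_t)$ converge weakly. The costs are continuous and uniformly integrable. In the LQG case, this holds because the actions are uniformly bounded and the noises are Gaussian. Hence $\J(\g^n)\to\J(\g)$.

\textit{Step 4 (Delay patterns).} For the pattern \eqref{eq:pattern}, unfolding the recursion shows that $(i,s)\in\bar O_{(k,t)}$ if and only if some path from $i$ to $k$ has total $d$-delay at most $t-s$. Thus the closure and the word-of-mouth pattern have the same observation sets. Both are closed, so they have the same optimal cost by Lemma \ref{lem:reduced}. \hfill$\square$

\section*{Appendix E\\Proof of Theorem \ref{thm:stationary}}

Replace every $\nu^k_t$ by the average of $\nu^k_0$, $\nu^k_1$ and the point mass at $y^k_\circ$. Assumption \ref{as:density} still holds. We write $\nu$ for any product of these measures.

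\textit{Step 1 (Prescriptions).} Let $\mathscr{G}^k$ be the space of Borel maps from the range of $L^k_t$ to $\mathcal{U}^k$, modulo $\nu$-null sets. It is Polish under convergence in probability, with the metric $\int\min\{1,\mathrm{dist}(\gamma,\gamma')\}\,d\nu$.

There is a jointly Borel map $\mathrm{ev}(\gamma,l)$ such that $\mathrm{ev}(\gamma,\cdot)$ represents $\gamma$. To construct it, fix a dense sequence of Borel maps $\gamma_i$, and let $i(n,\gamma)$ be the first index with $\gamma_i$ within $2^{-n}$ of $\gamma$. Let $\mathrm{ev}(\gamma,l)=\lim_n\gamma_{i(n,\gamma)}(l)$ if the limit exists, and a default action otherwise.

\textit{Step 2 (The coordinator).} Consider a single decision maker with hidden state $(X_t,L_t)$. She chooses $\theta=(\gamma^k)_k\in\prod_k\mathscr{G}^k$, which produces $U^k_t=\mathrm{ev}(\gamma^k,L^k_t)$. She then observes the oldest entries of $L_t$, namely $Z_{t+1}=(Y^j_{t+1-\tau_j})_j$. This is a time-invariant, partially observed Borel model with nonnegative discounted costs. We use two standard facts about such models \cite[Chapters 9 and 10]{BS}.

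(a) The belief has a Borel update $\Pi_{t+1}=\tilde f(\Pi_t,\theta_t,Z_{t+1})$. The infimum $V(\pi)$ of the cost over deterministic Borel policies, from the initial belief $\pi$, is the value of the fully observed model on beliefs. It is universally measurable and satisfies
\begin{equation}\label{eq:bellman}
V(\pi)=\inf_\theta\big\{\hat c(\pi,\theta)+\beta\,\E\,V(\tilde f(\pi,\theta,Z_1))\big\},
\end{equation}
where $\hat c$ is the expected stage cost.

(b) In a fully observed Borel model with nonnegative costs, if the infimum in the Bellman equation is attained at every state, then there is a universally measurable minimizer, and it defines an optimal stationary policy.

Let $\mathscr{P}$ be the set of beliefs whose $L$-marginal is absolutely continuous with respect to $\nu$. It is Borel, because the $\varepsilon$--$\delta$ criterion can be checked on a countable generating algebra. It contains $\Pi_0$.

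From a belief in $\mathscr{P}$, Assumption \ref{as:density} shows that $(L_t,Y_{t+1})$ has a density with respect to $\nu$. This vector is a rearrangement of $(Z_{t+1},L_{t+1})$, so the next belief lies in $\mathscr{P}$ almost surely. We may therefore restrict the model on beliefs to $\mathscr{P}$.

\textit{Step 3 (Attainment).} Fix $\pi\in\mathscr{P}$. Consider the team problem in which $(X_0,L_0)\sim\pi$ and $U^k_t$ is a Borel function $g^k_t(Z_{1:t},L^k_t)$. Treat the entries of $L_0$ with negative times as initial observations of additional agents, each with a single action. The resulting system is regular, and its pattern is closed because no actions are shared. By Theorem \ref{thm:exist}, it has an optimal strategy.

Every deterministic Borel policy of the coordinator defines a team strategy through $\mathrm{ev}$. Conversely, a team strategy defines the Borel policy $z_{1:t}\mapsto(g^k_t(z_{1:t},\cdot))_k$. Passing through $\mathrm{ev}$ changes the control laws only on $\nu$-null sets, which does not change the cost by Lemma \ref{lem:static}. Hence the coordinator has a policy of cost $V(\pi)$.

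Let $\theta$ be its first prescription. Given $Z_1$, its continuation costs at least $V(\tilde f(\pi,\theta,Z_1))$. Therefore $\theta$ attains the infimum in \eqref{eq:bellman}.

\textit{Step 4 (Conclusion).} By (b), there is an optimal stationary policy $\psi=(\psi^k)_k$ on $\mathscr{P}$. Replace it by a Borel map that agrees with it almost surely under each of the countably many laws of $\Pi_t$ that it induces. The controlled process does not change. The control laws $g^k(\pi,l):=\mathrm{ev}(\psi^k(\pi),l)$ have the required form. \hfill$\square$

\end{document}
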